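\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Canonical Duality Without a Gap:\\
Recovering the Primal Solution is PPAD-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
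When a quadratic mapping has a convex image, its composition with any
convex function has no canonical duality gap, and the optimal value is
that of a convex semidefinite problem. It is proved that recovering a
primal solution is nevertheless PPAD-hard. This holds for least squares
problems with positive definite forms and an inverse polynomial
tolerance. With an exponentially small tolerance, it holds for block
diagonal forms with blocks of order at most three. Thus hidden convexity
of a quadratic mapping does not imply tractability, unless all of PPAD is
solvable in polynomial time. By contrast, if the gap also vanishes for
every linear term, one random linear perturbation recovers a solution.
An application to semidefinite rank reduction is given.
\end{abstract}

\noindent\textbf{Subject Class:} 49N15, 68Q17, 90C22, 90C26\newline
\noindent\textbf{Keywords:} Global optimization, canonical duality,
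hidden convexity, rank reduction, PPAD.

\section{Problems and motivations}

We consider the nonconvex problem
\begin{equation}
(\calP):\quad \min\left\{P(x)=V(\Lambda(x))\;|\;x\in\real^{n\times r}\right\},
\qquad \Lambda(x)=\calA(xx^T),
\end{equation}
where $V:\real^m\to\real$ is convex,
$\calA(X)=(\tr A_1X,\dots,\tr A_mX)$, and the $A_i$ are real symmetric
matrices of order $n$. For $r=1$, $\Lambda$ is a general homogeneous
quadratic mapping. For $r>1$, the rows of $x$ may be viewed as points of
a network in $\real^r$; this case reduces to $r=1$ on replacing $A_i$ by
$A_i\otimes I_r$. The basic example is the least squares problem
\begin{equation}
(LS):\quad \min_x\; P(x)=\half\|\Lambda(x)-y\|^2 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral
norm of a matrix.

Canonical duality theory \cite{Gao} associates with $(\calP)$ a concave
problem under a linear matrix inequality. If the dual matrix is singular
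at the optimum, the dual solution need not determine a primal one, even
when there is no gap. Wu, Li and Gao \cite{WLG} studied this degenerate
case. They showed that a linear perturbation resolves it for two forms
with a positive definite combination. For more forms they proposed a
quadratically perturbed sequence of semidefinite programs (SDPs), which
solved about 80\% of their random instances of $(LS)$. Their work leaves
a basic question: when the gap vanishes for a structural reason, can a
primal solution always be recovered efficiently?

We study this question when the gap vanishes for every $V$. Let
$\calK=\{\calA(X)\,|\,X\succeq0\}$, which is the convex hull of the image
of $\Lambda$.

\begin{assumption}\hfill
\begin{description}
\item[(H1)] Some linear combination of $A_1,\dots,A_m$ is positive definite.
\item[(H2)] The image of $\Lambda$ is convex, that is,
$\Lambda(\real^{n\times r})=\calK$.
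\end{description}
\end{assumption}

Property (H2) is the classical source of \emph{hidden convexity}
\cite{BT,Xia}. It is the conclusion of the theorems of Dines, Brickman
and Polyak \cite{Dines,Brickman,Polyak}, and it follows from the rank
bounds of Barvinok and Pataki \cite{Bar95,Pataki}. These results have
efficient constructive versions (see \cite{Pataki,SZ,AHZ}). Even
Barvinok's sharper rank bound \cite{Bar01}, first proved by topology, was
made algorithmic by Ai, Huang and Zhang \cite{AHZ}. Gradient methods also
converge globally when the hidden transformation has a Lipschitz inverse
\cite{FHH}.

The known negative results concern other questions. It is NP-hard to
decide whether a quadratic mapping has a convex image \cite{RG}.
Optimization is also NP-hard when the objective and the constraints
become convex under different transformations \cite{FHLW}. We know of no
earlier hardness result for $(\calP)$ under (H1) and (H2).

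Our main result, Theorem \ref{main}, is that solving $(LS)$ under (H1)
and (H2) is PPAD-hard. The class PPAD \cite{Pap} has among its complete
problems the computation of approximate Brouwer fixed points and of Nash
equilibria of two-player games \cite{CDT}. It is widely believed that
these have no polynomial time algorithm. Subject to that belief, the
question above has a negative answer.

The paper is organized as follows. Section 2 relates (H2) to the duality
gap. A new class of quadratic mappings with convex image is constructed
in Section 3, and the hardness theorem is proved in Section 4. Section 5
gives a stronger assumption under which linear perturbation succeeds.
Rank reduction is treated in Section 6, and Section 7 concludes.

\section{Canonical duality theory}

Let $V^*$ be the conjugate of $V$, and put
\[
G(\varsigma)=\sum_i\varsigma_iA_i,\qquad
\calS^+=\{\varsigma\,|\,G(\varsigma)\succeq0\},\qquad
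\Xi(x,\varsigma)=\la\varsigma,\Lambda(x)\ra-V^*(\varsigma).
\]
Minimizing $\Xi$ in $x$ gives the canonical dual problem
\[
(\calP^d):\quad
\sup\{P^d(\varsigma)=-V^*(\varsigma)\;|\;\varsigma\in\calS^+\}.
\]
Under (H1), a set of positive semidefinite matrices with bounded image
under $\calA$ is bounded. Hence $\calK$ and the image of $\Lambda$ are
closed, and $(LS)$ has a minimizer. The following elementary fact
explains the role of (H2). The matrix inequality in its third statement
is the one assumed, for a single $V$, in \cite[Assumption (A3)]{WLG}.

\begin{proposition}\label{gap}
Under (H1), the following statements are equivalent.
\begin{description}
\item[1)] (H2) holds.
\item[2)] $\inf P=\sup_{\calS^+}P^d$ for every convex $V$.
\item[3)] For every differentiable convex $V$, every global minimizer
$\bar x$ of $P$ satisfies $G(\nabla V(\Lambda(\bar x)))\succeq0$.
\end{description}
\end{proposition}
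Proof. The set $\calS^+$ is the dual cone of $\calK$, so Fenchel duality
gives $\sup_{\calS^+}P^d=\inf_\calK V$. Thus 1) implies 2). It also
implies 3), which is then a first order condition for minimizing $V$ over
$\calK$.

Conversely, let $y\in\calK$, let $\bar x$ solve $(LS)$, and put
$\bar\varsigma=\Lambda(\bar x)-y$. If 2) holds, then $\bar\varsigma=0$.
If 3) holds, then $\la\bar\varsigma,y\ra\ge0$. Differentiating
$P(t\bar x)$ at $t=1$ gives $\la\bar\varsigma,\Lambda(\bar x)\ra=0$, so
$\|\bar\varsigma\|^2=-\la\bar\varsigma,y\ra\le0$. In both cases
$y=\Lambda(\bar x)$. \qed

For $(LS)$ with $y\in\calK$, the dual solution is $0$, so the problem is
degenerate. The pair $(x,0)$ is a saddle point of $\Xi$ on
$\real^{n\times r}\times\calS^+$ exactly when $x$ lies in the compact
convex set
\begin{equation}\label{Cy}
\calC_y=\{x\;|\;y-\Lambda(x)\in\calK\}
=\{x\;|\;\exists X\succeq xx^T,\ \calA(X)=y\}.
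\end{equation}
The task is to find a point of $\calC_y$ with $\Lambda(x)=y$.

\begin{example}{\em
The system $x_1^2=\dots=x_n^2=1$, $(a^Tx)^2=0$ is the partition problem.
When it is solvable, $(LS)$ has no gap. This gives the familiar fact that
exactness for a single $V$ is of no help. It says nothing about (H2): for
$a=(1,2)$ the right-hand side lies outside $\calK$, while for
$a=(1,1,1)$ it lies in $\calK$ but not in the image.}
\end{example}

\section{Quadratic mappings with convex image}

\subsection{Construction}

Fix $r\ge1$, and let $d=r+1$ and
$J=\mathrm{diag}(1,-1,0,\dots,0)\in\real^{d\times d}$. The variable $x$
is obtained by stacking a row $x_0^T$, where $x_0\in\real^r$, and matrices
$z,u_1,\dots,u_N\in\real^{d\times r}$. We use only the following diagonal
blocks of $X=xx^T$:
\[
\begin{pmatrix}s&\xi^T\\ \xi&Z\end{pmatrix}
=\begin{pmatrix}\|x_0\|^2&(zx_0)^T\\ zx_0&zz^T\end{pmatrix},
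\qquad U_j=u_ju_j^T .
\]
The same letters denote the blocks of a general $X$, and we put
$t_j=\tr U_j/d$. When $X=xx^T$, the matrices $Z$ and $U_j$ are singular.

The data are vectors $a_j\in\real^d$, numbers $c_{ji}$ for $i<j$, and
positive definite matrices $H_j$ of order $d$, subject to
\begin{equation}\label{cond}
2\sum_{j>i}|c_{ji}|H_j\preceq H_i\quad(i=1,\dots,N),
\qquad \sum_j\|a_j\|\,\|H_j\|\le\tfrac14 .
\end{equation}
Write $\ell_j(\xi,t)=a_j^T\xi+\sum_{i<j}c_{ji}t_i$. The coordinates of
$\Lambda$ are the entries of the matrices
\begin{equation}\label{map}
\Lambda^{(0)}=Z+sI+\sum_jt_jH_j,\qquad
\Lambda^{(j)}=t_jI+\ell_j(\xi,t)J-U_j\quad(j=1,\dots,N).
\end{equation}
These are linear in $X$, so they define $\calA$. The form
$\tr\Lambda^{(0)}(x)$ is positive definite, so (H1) holds. The matrices
$\Lambda^{(1)},\dots,\Lambda^{(N)}$ have trace zero.

Let $y=(Y,B_1,\dots,B_N)$ consist of symmetric matrices with
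$\tr B_j=0$. The function
\[
\psi_j(\ell)=\lambda_{\max}(B_j-\ell J)
\]
is convex and $1$-Lipschitz. The equation $\Lambda^{(j)}=B_j$ reads
\begin{equation}\label{U}
U_j=t_jI+\ell_j(\xi,t)J-B_j .
\end{equation}
This matrix is positive semidefinite if and only if
$t_j\ge\psi_j(\ell_j(\xi,t))$, and it is then singular if and only if
equality holds. Accordingly, define $\tau_1,\dots,\tau_N$ recursively,
and then $M$, by
\begin{equation}\label{tau}
\tau_j(\xi)=\psi_j\big(\ell_j(\xi,\tau(\xi))\big),\qquad
M(\xi)=Y-\sum_j\tau_j(\xi)H_j .
\end{equation}

\begin{lemma}\label{gates}
Suppose that (\ref{cond}) holds.
\begin{description}
\item[1)] If $|e_j|\le\epsilon_j+\sum_{i<j}|c_{ji}||e_i|$ with
$\epsilon_j\ge0$ for all $j$, then
$\|\sum_je_jH_j\|\le2\sum_j\epsilon_j\|H_j\|$.
\item[2)] If $t_j\ge\psi_j(\ell_j(\xi,t))$ for all $j$, then
$\sum_jt_jH_j\succeq\sum_j\tau_j(\xi)H_j$.
\item[3)] $M$ is concave in the semidefinite order, and
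$\|M(\xi)-M(\xi')\|\le\half\|\xi-\xi'\|$.
\end{description}
\end{lemma}
Proof. For any real numbers $e_i$, the first condition in (\ref{cond})
gives
\begin{equation}\label{dom}
\sum_j\Big(\sum_{i<j}|c_{ji}||e_i|\Big)H_j\preceq\half\sum_i|e_i|H_i .
\end{equation}

1). Multiply the assumed inequalities by $H_j$ and add. By (\ref{dom}),
$\sum|e_j|H_j\preceq2\sum\epsilon_jH_j$. It remains to note that
$\pm\sum e_jH_j\preceq\sum|e_j|H_j$.

2). Put $e_j=t_j-\tau_j(\xi)$ and $e_j^-=\max(-e_j,0)$. Since $\psi_j$ is
$1$-Lipschitz, $e_j^-\le\sum_{i<j}|c_{ji}||e_i|$. By (\ref{dom}),
\[
\sum_je_jH_j=\sum_j|e_j|H_j-2\sum_je_j^-H_j\succeq0 .
\]

3). Since each $\psi_j$ is convex, a convex combination of
$(\xi,\tau(\xi))$ and $(\xi',\tau(\xi'))$ satisfies the hypothesis of 2).
This proves concavity. For the Lipschitz bound, apply 1) with
$e_j=\tau_j(\xi)-\tau_j(\xi')$ and
$\epsilon_j=\|a_j\|\,\|\xi-\xi'\|$. \qed

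\subsection{Convexity of the image}

\begin{theorem}\label{convex}
Under (\ref{cond}), the mapping (\ref{map}) satisfies (H1) and (H2).
\end{theorem}
Proof. The image of $\Lambda$ is closed, so it suffices to show that it
contains $y=\calA(X^0)$ for each $X^0\succ0$. For this $y$ and
$p=(s,\xi)\in\real^{d+1}$, define
\[
W(p)=\begin{pmatrix}s&\xi^T\\ \xi&M(\xi)-sI\end{pmatrix},\qquad
\calF=\{p\;|\;W(p)\succeq0\}.
\]
The argument has three steps.

\begin{description}
\item[1)] \emph{$\calF$ is compact and convex, with nonempty interior.}

It is closed and convex by Lemma \ref{gates}, part 3). Let
$p^0=(s^0,\xi^0)$ and $Z^0$ be taken from $X^0$. By (\ref{U}) and
Lemma \ref{gates}, part 2), we have $M(\xi^0)-s^0I\succeq Z^0$. Thus
$W(p^0)\succ0$, and $p^0$ is an interior point.

Let $S^d$ be the unit sphere of $\real^{d+1}$. For
$v=(v_0,v')\in S^d$, put
\[
\nu(v)=(v_0^2-\|v'\|^2,\;2v_0v').
\]
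This map doubles the angle from the first axis, so it takes $S^d$ onto
$S^d$. By Lemma \ref{gates}, part 3),
\begin{equation}\label{near}
\left|v^T\big(W(p)-W(p^0)\big)v-\la\nu(v),p-p^0\ra\right|
\le\half\|p-p^0\|.
\end{equation}
For $p\ne p^0$, let $\pi(p)=(p-p^0)/\|p-p^0\|$. If $p\in\calF$, choosing
$v$ with $\nu(v)=-\pi(p)$ gives $0\le\|W(p^0)\|-\half\|p-p^0\|$. Hence
$\calF$ is bounded.

\item[2)] \emph{Some $p\in\calF$ has $\dim\ker W(p)\ge2$.}

Suppose not. Then $\ker W(p)$ is a line for each $p\in\partial\calF$, and
it depends continuously on $p$. By step 1), $\pi:\partial\calF\to S^d$ is
a homeomorphism. Since $d\ge2$, the boundary is simply connected. We can
therefore choose a continuous unit vector $v(p)\in\ker W(p)$ on it.

We have $v(p)^T(W(p)-W(p^0))v(p)<0$. By (\ref{near}),
$\nu(v(p))\ne\pi(p)$ for every $p\in\partial\calF$. The segment from
$\nu(v(p))$ to $-\pi(p)$ thus avoids the origin. It follows that
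$\nu\circ v$ is homotopic to $-\pi$ and has degree $\pm1$.

On the other hand, $\nu(-v)=\nu(v)$, so a regular value of $\nu$ has an
even number of preimages. Hence $\nu$ has even degree, and so does
$\nu\circ v$. This is a contradiction.

\item[3)] \emph{Such a point $p$ gives a preimage of $y$.}

The matrix $W(p)$ is positive semidefinite, of order $r+2$ and of rank at
most $r$. Factoring it gives $x_0$ and $z$ with $\|x_0\|^2=s$, $zx_0=\xi$
and $zz^T=M(\xi)-sI$. Put $t=\tau(\xi)$ and define $U_j$ by (\ref{U}).
Then $\tr U_j=dt_j$, and $U_j$ is positive semidefinite and singular. So
$U_j=u_ju_j^T$ for some $u_j\in\real^{d\times r}$. By (\ref{map}) and
(\ref{tau}), $\Lambda(x)=y$. \qed
\end{description}

\begin{remark}
For $N=0$ there are $\binom{r+2}{2}$ distinct equations in a matrix of
order $r+2$, and Theorem \ref{convex} is a case of Barvinok's theorem
\cite{Bar01}. Forcing a multiple extreme eigenvalue by topology is an
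idea of that paper and of Friedland and Loewy \cite{FL}. The new point is
that the obstruction survives when $Y$ is replaced by the nonlinear
function $M(\xi)$, and that this function is imposed by quadratic
equations whose right-hand sides are also free to vary.
\end{remark}

\section{Recovery of the primal solution}

Although $M$ is concave, its traceless part can be a small multiple of
any function computed by a piecewise linear circuit. We use this freedom
to make every preimage of one chosen $y$ reveal a fixed point.

\subsection{Fixed point problems}

A \emph{circuit} with input $\theta\in\real^d$ is a list of gates
\begin{equation}\label{circuit}
g_j(\theta)=\Big|a_j^T\theta+b_j+\sum_{i<j}c_{ji}g_i(\theta)\Big|
\end{equation}
with rational coefficients. It has \emph{depth} $D$ if the gates have
levels $l(j)\in\{1,\dots,D\}$ such that $c_{ji}\ne0$ implies $l(i)<l(j)$.
It \emph{computes} $\varphi$ if $\varphi$ is given as a rational affine
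function of $\theta$ and the gates. For example, the projection of
$\real$ onto $[0,1]$ is $\clip(t)=\half(1+|t|-|t-1|)$. A point $\theta$
with $\|\theta-\varphi(\theta)\|_\infty\le\delta$ is a
\emph{$\delta$-fixed point}. The next lemma restates two known theorems.

\begin{lemma}\label{fixed}
Given a circuit computing $\varphi:\real^d\to[0,1]^d$, finding a
$\delta$-fixed point is PPAD-hard in each of the following cases.
\begin{description}
\item[1)] $\delta=1/10$, and the circuit has depth one, $2d$ gates, and
coefficients in $\half\mathbb{Z}\cap[-4,4]$.
\item[2)] $d\ge2$ is fixed, and $\delta\in(0,1]$ and the coefficients are
written in binary.
\end{description}
\end{lemma}
Proof. 1). Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}
proved that the following problem, Pure-Circuit, is PPAD-complete. Each
of $d$ nodes is an output of exactly one gate, and the nodes must receive
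values in $\{0,1,\bot\}$ according to these rules.
\begin{itemize}
\item A NOR gate has inputs $i,j$ and output $k$. The output is $1$ if
both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has input $i$ and outputs $j,k$. Some output lies in
$\{0,1\}$, and if the input lies in $\{0,1\}$ then both outputs equal it.
\end{itemize}
For a NOR gate, set $\varphi_k=\clip(2-3\theta_i-3\theta_j)$. For a
PURIFY gate, set $\varphi_j=\clip(4\theta_i-1)$ and
$\varphi_k=\clip(4\theta_i-2)$. Given a $1/10$-fixed point, read a
coordinate as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$,
and as $\bot$ otherwise.

All coordinates are at least $-0.1$. In the two cases of the NOR rule,
the argument of $\clip$ is therefore at least $1.4$ and at most $-0.4$,
respectively. For PURIFY, $\varphi_j=1$ if $\theta_i\ge1/2$, and
$\varphi_k=0$ otherwise. Both equal $0$ if $\theta_i\le0.1$, and both
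equal $1$ if $\theta_i\ge0.9$. So all rules are satisfied.

2). Mehta \cite{Mehta} proved that it is PPAD-hard to find an exact fixed
point of a map of $[0,1]^2$ into itself, given by a circuit of rational
constants, sums, maxima and products with rational constants. Clip the
inputs, write $\max(a,b)=\half(a+b+|a-b|)$, and append $d-2$ zero
outputs. This gives a circuit (\ref{circuit}) of polynomial size.

We pass from approximate to exact fixed points as in \cite{EY}. Fix the
signs which the arguments of the gates have at a $\delta$-fixed point.
Minimizing $\|\theta-\varphi(\theta)\|_\infty$ over the closed polyhedron
with these signs is a linear program, of size polynomial in that of the
circuit. Its value is at most $\delta$. For a suitable $\delta$ with
polynomially many bits, the value must be zero. Solving the program then
gives an exact fixed point. \qed

\subsection{Reduction to least squares}

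We need a piecewise linear matrix function whose largest eigenvalue is
multiple only at the origin. For $F\in\real^d$, define
\[
\Pi(F)_{ij}=\half\big(|F_i+F_j|-|F_i-F_j|\big)
=\operatorname{sgn}(F_iF_j)\min(|F_i|,|F_j|).
\]

\begin{lemma}\label{perron}
For $\kappa>0$, the two largest eigenvalues of $\kappa\Pi(F)+FF^T$
satisfy $\lambda_1-\lambda_2\ge\kappa\|F\|_\infty/d$.
\end{lemma}
Proof. We may assume $F\ne0$. After conjugation by a signed permutation,
$F\ge0$ and $F_1=\|F\|_\infty$. Delete the zero rows and columns, and
call the remaining matrix $Q$. Its entries
$Q_{ij}=\kappa\min(F_i,F_j)+F_iF_j$ are positive, and
$\lambda_1\ge Q_{11}\ge\kappa F_1$.

Let $w>0$ be its Perron vector. Since $Q_{ij}\le Q_{1j}$, we have
$w_i\le w_1$. Since $Q_{ij}\le Q_{i1}$, we then have
$\lambda_1w_i\le dQ_{i1}w_1$. Consider the stochastic matrix with entries
$Q_{ij}w_j/(\lambda_1w_i)$, which is similar to $Q/\lambda_1$. Every
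entry of its first column is at least $1/d$. It therefore contracts
$\max_ih_i-\min_ih_i$, for any vector $h$, by the factor $1-1/d$. So
every eigenvalue of $Q$ other than the simple eigenvalue $\lambda_1$ is
at most $(1-1/d)\lambda_1$. The deleted rows contribute only zero
eigenvalues. \qed

Let a circuit compute $\varphi:\real^d\to[0,1]^d$, where $d\ge2$, and let
$0<\delta\le1$. Put $F(\theta)=\theta-\varphi(\theta)$, and add one more
level consisting of the gates $|F_i\pm F_j|$, $i\le j$. Write the
enlarged circuit in the form (\ref{circuit}), with $N$ gates and depth
$D$. Then
\[
\Pi(F(\theta))=\sum_jg_j(\theta)O_j
\]
for explicit symmetric matrices $O_j$ with entries in
$\{0,\pm\half\}$ and $\|O_j\|\le1$. Let $L$ be an integer upper bound for
$N$ and all $\|a_j\|$, $|b_j|$, $|c_{ji}|$. Define
\begin{equation}\label{param}
\omega_j=2(6L^2)^{D-l(j)},\quad
\mu=\frac{1}{100L(6L^2)^D},\quad
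\rho=\frac{\mu\delta}{10d^2},\quad
\epsilon=\frac{\rho^2}{4}.
\end{equation}
Consider the mapping (\ref{map}) with $r=d-1$, with the $a_j$ and
$c_{ji}$ of the circuit, and with
\begin{equation}\label{data}
H_j=\mu(\omega_jI+O_j),\qquad Y=I,\qquad B_j=-\rho b_jJ .
\end{equation}

\begin{theorem}\label{reduction}
This mapping satisfies (H1) and (H2), and $y=(Y,B_1,\dots,B_N)$ lies in
its image. If $\|\Lambda^{(0)}(x)-Y\|\le\epsilon$ and
$\|\Lambda^{(j)}(x)-B_j\|\le\epsilon$ for all $j$, then
$\theta=zx_0/\rho$ is a $\delta$-fixed point of $\varphi$.
\end{theorem}
Proof. We proceed in four steps.

\begin{description}
\item[1)] \emph{The image is convex and contains $y$.}

Since $\omega_j\ge2$, we have
$\half\mu\omega_jI\preceq H_j\preceq\frac32\mu\omega_jI$. If
$c_{ji}\ne0$, then $\omega_j\le\omega_i/(6L^2)$. Hence
\[
2\sum_{j>i}|c_{ji}|H_j\preceq
2L^2\cdot\frac{3\mu\omega_i}{12L^2}\,I\preceq H_i,\qquad
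\sum_j\|H_j\|\le3\mu L(6L^2)^{D-1}\le\frac1{100L}.
\]
Thus (\ref{cond}) holds and Theorem \ref{convex} applies.

For the chosen $y$, we have $\psi_j(\ell)=|\ell+\rho b_j|$. By induction,
$\tau_j(\rho\theta)=\rho g_j(\theta)$. Therefore
\begin{equation}\label{M}
M(\rho\theta)=\Big(1-\mu\rho\sum_j\omega_jg_j(\theta)\Big)I
-\mu\rho\,\Pi(F(\theta)).
\end{equation}
Lemma \ref{gates}, part 1), with $e_j=\tau_j(\xi)$ and
$\epsilon_j=L(\|\xi\|+\rho)$, gives
\begin{equation}\label{MI}
\|M(\xi)-I\|\le(\|\xi\|+\rho)/50 .
\end{equation}
In particular $M(0)\succ0$. The choice $s=0$, $\xi=0$, $Z=M(0)$ and
$t=\tau(0)$, with $U_j$ from (\ref{U}), shows that $y\in\calK$.

\item[2)] \emph{An approximate solution evaluates the circuit.}

Let $x$ be as in the statement, so that $\xi=\rho\theta$. Each $U_j$ is
positive semidefinite and singular. Hence
$t_j=\lambda_{\max}(\Lambda^{(j)}(x)-\ell_j(\xi,t)J)$, and
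\[
|t_j-\tau_j(\xi)|\le\epsilon+\sum_{i<j}|c_{ji}|\,|t_i-\tau_i(\xi)|.
\]
By Lemma \ref{gates}, part 1),
$\|\sum_j(t_j-\tau_j(\xi))H_j\|\le\epsilon$. The bound on
$\Lambda^{(0)}(x)-Y$ now gives
\begin{equation}\label{E}
Z+sI=M(\xi)+E,\qquad\|E\|\le2\epsilon .
\end{equation}

\item[3)] \emph{We have $3/4\le s\le5/4$.}

Put $\Delta=\|Z+sI-I\|$. Since $Z$ is positive semidefinite and singular,
$|s-1|\le\Delta$ and $\|Z\|\le2\Delta$. Thus
$\|\xi\|^2\le s\|Z\|\le(1+2\Delta)^2$. Using (\ref{MI}), (\ref{E}),
$\rho\le1$ and $\epsilon\le1/10$, we obtain
\[
\Delta\le\frac{2+2\Delta}{50}+\frac15 .
\]
Hence $\Delta\le1/4$.

\item[4)] \emph{The vector $F=F(\theta)$ is small.}

The matrix $sZ-\xi\xi^T=z(sI_r-x_0x_0^T)z^T$ is positive semidefinite,
of rank at most $r-1=d-2$. Its smallest eigenvalue is therefore multiple.
Substitute (\ref{E}) and (\ref{M}), discard multiples of $I$, and divide
by $-\rho^2$. We find that
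\[
\kappa\Pi(F)+\theta\theta^T-sE/\rho^2,\qquad
\kappa=\frac{s\mu}{\rho}\ge\frac{7.5\,d^2}{\delta},
\]
has a multiple largest eigenvalue. Here $\|sE/\rho^2\|\le1$. Since
$\theta=F+\varphi(\theta)$ and $\|\varphi(\theta)\|\le\sqrt d$, we also
have $\|\theta\theta^T-FF^T\|\le2d\|F\|_\infty+d$. By Weyl's inequality
and Lemma \ref{perron},
\[
\kappa\|F\|_\infty/d\le2\big(2d\|F\|_\infty+d+1\big).
\]
Since $d\ge2$, this yields $(\kappa-4d^2)\|F\|_\infty\le3d^2$. As
$\kappa-4d^2\ge3.5\,d^2/\delta$, we conclude that
$\|F\|_\infty\le\delta$. \qed
\end{description}

\begin{theorem}\label{main}
Consider instances of $(LS)$ in which the $A_i$ are positive definite
integer matrices, $y$ is an integer vector, the image of $\Lambda$ is
convex, and $\min P=0$. Finding $x$ with $P(x)\le1$ is PPAD-hard in each
of the following cases.
\begin{description}
\item[1)] $r=1$, and $m$ and all entries of the data are bounded in
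absolute value by a fixed polynomial in $n$.
\item[2)] $r\ge1$ is any fixed integer, the data are written in binary,
and the $A_i$ have a common block diagonal form with one block of order
$r+2$ and all other blocks of order $r+1$.
\end{description}
\end{theorem}
Proof. Apply Theorem \ref{reduction} to the corresponding case of
Lemma \ref{fixed}, taking $d=r+1$ in case 2). Let $A_1,\dots,A_{m-1}$ be
the matrices of the entries of (\ref{map}). Append the matrix $A_m$ of
the form $\tr\Lambda^{(0)}$, with right-hand side $y_m=d$. Then
$A_m\succeq\mu I$.

Choose an integer $\gamma>\max_i\|A_i\|/\mu$. For $i<m$, replace
$(A_i,y_i)$ by $(A_i+\gamma A_m,\,y_i+\gamma y_m)$. All matrices are now
positive definite. Multiply all data by a common denominator
$q\ge2d(1+\gamma)/\epsilon$. The new image is a linear image of the old
one, so it is convex and contains the new $y$.

If $P(x)\le1$, every entry of the original residual is at most
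$\sqrt2(1+\gamma)/q\le\epsilon/d$ in absolute value. So
Theorem \ref{reduction} provides a $\delta$-fixed point.

All the numbers above can be chosen with polynomially many bits, and the
blocks have orders $r+2$ and $r+1$. This proves 2). In case 1), we have
$D=2$ and may take $L=O(d^2)$. Then $1/\mu$, $1/\rho$ and $1/\epsilon$
are integers bounded by a polynomial in $d$, and $\gamma$ and $q$ may be
chosen with such bounds. Replacing each $A_i$ by $A_i\otimes I_{d-1}$
gives the same mapping in a vector variable. \qed

\begin{remark}
In case 1), $P(0)$ is polynomially bounded. Unless PPAD is solvable in
polynomial time, no algorithm can therefore reach
$P(x)\le\eta P(0)$ on all these instances in time polynomial in the input
size and $1/\eta$. This covers every choice of perturbation parameters
and local refinement in \cite{WLG}, although by Proposition \ref{gap} the
assumption (A3) of that paper is satisfied for every right-hand side.
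\end{remark}

\begin{remark}
Geometrically decreasing weights such as the $\omega_j$ were used in
\cite{Mehta} and \cite{FGHS} to make an optimization problem evaluate a
piecewise linear circuit. Here the circuit is evaluated because the $U_j$
are singular. The weights ensure that the semidefinite relaxation gains
nothing by evaluating it wrongly, which keeps the image convex.
\end{remark}

\section{Linear perturbation method}

Recovery becomes easy when the gap also vanishes for all linear terms.
Let $r=1$, and for $f\in\real^n$ put
\[
P_f(x)=V(\Lambda(x))-f^Tx,\qquad
P_f^d(\varsigma)=\inf_x\{\Xi(x,\varsigma)-f^Tx\}.
\]
The following proposition is a quantitative form of the perturbation idea
in \cite[Proposition 2]{WLG}. Its hypothesis is a kind of convex hull
exactness (compare \cite{WK}), and its proof is a standard isolation
argument. We include it to mark the limit of Theorem \ref{main}.

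\begin{proposition}
Suppose that (H1) holds and that $\inf P_f=\sup_{\calS^+}P_f^d$ for every
$f$ and every convex $V$. Let $y\in\calK$, let $R>0$ bound $\|x\|$ on
$\calC_y$, and let $\delta>0$. Draw $f$ uniformly from $[-1,1]^n$. With
probability at least $1/2$, every feasible $\delta$-optimal point of the
SDP
\[
h(f)=\max\{f^Tx\;|\;x\in\calC_y\}
\]
is within distance $4n\sqrt{R\delta}$ of a solution of $\Lambda(x)=y$.
\end{proposition}
Proof. Take $V=\beta\|\cdot-y\|^2$ with $\beta\ge1$. For $x\in\calC_y$
and $\varsigma\in\calS^+$, (\ref{Cy}) gives
$\Xi(x,\varsigma)\le\la\varsigma,y\ra-V^*(\varsigma)\le V(y)=0$. Hence
$\min P_f\le-h(f)$. By (H1), the minimizers remain bounded as
$\beta\to\infty$. A limit point $x^*$ satisfies $\Lambda(x^*)=y$ and
$f^Tx^*=h(f)$.

For $t>0$ and the coordinate vector $e_k$, put
$\Delta_k=h(f+te_k)+h(f-te_k)-2h(f)\ge0$. The function $h$ is
$R$-Lipschitz. When $\Delta_k$ is integrated over $f_k\in[-1,1]$, the
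terms cancel except for two integrals of a first difference over
intervals of length $t$. Thus $\mathbb{E}\Delta_k\le Rt^2$.

Let $x$ be $\delta$-optimal. Testing $h(f\pm te_k)$ at $x$ and
$h(f\mp te_k)$ at $x^*$ gives $t|x_k-x_k^*|\le\Delta_k+\delta$. So
$\|x-x^*\|\le\sum_k(\Delta_k+\delta)/t$. For $t=\sqrt{\delta/R}$, the
right side has mean at most $2n\sqrt{R\delta}$. Markov's inequality
completes the proof. \qed

\section{Applications to rank reduction}

Property (H2) says that whenever the system $\calA(X)=y$, $X\succeq0$ is
feasible, it has a solution of rank at most $r$. Barvinok \cite{Bar01}
proved this for bounded feasible sets when $m\le\binom{r+2}{2}$ and
$n\ge r+2$, and in that setting the solution can be computed efficiently
\cite{AHZ}. The next result shows that rank bounds cannot be made
constructive in general, unless PPAD is solvable in polynomial time. The
whole difficulty can lie in removing the last unit of rank.

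\begin{corollary}
Fix $r\ge1$. Consider operators $\calA$ for which every feasible system
$\calA(X)=y$, $X\succeq0$ has a bounded solution set containing a matrix
of rank at most $r$. Given integer data of a feasible system of this
kind, it is PPAD-hard to find $x\in\real^{n\times r}$ with
$\|\calA(xx^T)-y\|\le1$. This remains true when a solution of rank at
most $r+1$ is known in closed form.
\end{corollary}
Proof. Use the instances of Theorem \ref{main}, case 2). Step 1) in the
proof of Theorem \ref{reduction} gives explicit positive semidefinite
matrices $M(0),U_1,\dots,U_N$ of order $r+1$. Stack a zero row and their
square roots to form $\hat x\in\real^{n\times(r+1)}$. Then
$\calA(\hat x\hat x^T)=y$. \qed

\section{Conclusion}

We constructed definite quadratic mappings with convex image for which
finding an approximate preimage is as hard as finding an approximate
Brouwer fixed point. For these mappings the canonical dual gives the
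exact optimal value for every convex $V$, yet recovering a primal
solution is PPAD-hard. If the gap also vanishes for all linear terms, a
single perturbed SDP is enough.

Several questions are not settled here. We have not shown that recovery
under (H1) and (H2) belongs to PPAD. For $r=1$, diagonal matrices lead to
linear programming and blocks of order three are hard, while blocks of
order two remain open. Finally, our proof of convexity uses the block
structure. We do not know whether recovery is hard when the image stays
convex under all small perturbations of the $A_i$.

\begin{thebibliography}{99}
\small

\bibitem{AHZ} W. Ai, Y. Huang and S. Zhang, On the low rank solutions for
linear matrix inequalities, \emph{Math. Oper. Res.} 33 (2008), 965--975.

\bibitem{Bar95} A. Barvinok, Problems of distance geometry and convex
properties of quadratic maps, \emph{Discrete Comput. Geom.} 13 (1995),
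189--202.

\bibitem{Bar01} A. Barvinok, A remark on the rank of positive
semidefinite matrices subject to affine constraints, \emph{Discrete
Comput. Geom.} 25 (2001), 23--31.

\bibitem{BT} A. Ben-Tal and M. Teboulle, Hidden convexity in some
nonconvex quadratically constrained quadratic programming, \emph{Math.
Program.} 72 (1996), 51--63.

\bibitem{Brickman} L. Brickman, On the field of values of a matrix,
\emph{Proc. Amer. Math. Soc.} 12 (1961), 61--66.

\bibitem{CDT} X. Chen, X. Deng and S.-H. Teng, Settling the complexity of
computing two-player Nash equilibria, \emph{J. ACM} 56 (2009).

\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T.
Melissourgos, Pure-Circuit: tight inapproximability for PPAD,
\emph{J. ACM} 71 (2024).

\bibitem{Dines} L. L. Dines, On the mapping of quadratic forms,
\emph{Bull. Amer. Math. Soc.} 47 (1941), 494--498.

\bibitem{EY} K. Etessami and M. Yannakakis, On the complexity of Nash
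equilibria and other fixed points, \emph{SIAM J. Comput.} 39 (2010),
2531--2597.

\bibitem{FHH} I. Fatkhullin, N. He and Y. Hu, Stochastic optimization
under hidden convexity, arXiv:2401.00108.

\bibitem{FHLW} I. Fatkhullin, N. He, G. Lan and F. Wolf, Global solutions
to non-convex functional constrained problems with hidden convexity,
arXiv:2511.10626.

\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani,
The complexity of computing KKT solutions of quadratic programs,
arXiv:2311.13738.

\bibitem{FL} S. Friedland and R. Loewy, Subspaces of symmetric matrices
containing matrices with a multiple first eigenvalue, \emph{Pacific J.
Math.} 62 (1976), 389--399.

\bibitem{Gao} D. Y. Gao, Canonical duality theory: unified understanding
and generalized solution for global optimization problems, \emph{Comput.
Chem. Eng.} 33 (2009), 1964--1972.

\bibitem{Mehta} R. Mehta, Constant rank two-player games are PPAD-hard,
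\emph{SIAM J. Comput.} 47 (2018), 1858--1887.

\bibitem{Pap} C. H. Papadimitriou, On the complexity of the parity
argument and other inefficient proofs of existence, \emph{J. Comput.
System Sci.} 48 (1994), 498--532.

\bibitem{Pataki} G. Pataki, On the rank of extreme matrices in
semidefinite programs and the multiplicity of optimal eigenvalues,
\emph{Math. Oper. Res.} 23 (1998), 339--358.

\bibitem{Polyak} B. T. Polyak, Convexity of quadratic transformations and
its use in control and optimization, \emph{J. Optim. Theory Appl.} 99
(1998), 553--583.

\bibitem{RG} M. Ramana and A. J. Goldman, Quadratic maps with convex
images, RUTCOR Research Report, Rutgers University, 1994.

\bibitem{SZ} J. F. Sturm and S. Zhang, On cones of nonnegative quadratic
functions, \emph{Math. Oper. Res.} 28 (2003), 246--267.

\bibitem{WK} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan, On semidefinite
descriptions for convex hulls of quadratic programs, arXiv:2403.04752.

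\bibitem{WLG} C. Wu, C. Li and D. Y. Gao, Canonical primal-dual method
for solving non-convex minimization problems, arXiv:1212.6492.

\bibitem{Xia} Y. Xia, A survey of hidden convex optimization,
arXiv:1902.10921.

\end{thebibliography}

\end{document}
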